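# Learning Shallow Separable Languages is as Hard as Learning DNF, and No Harder

Claude

*Autonomous unpublished manuscript*

In this paper I determine what it costs to learn a context-free language whose categories can be recognised only by combining several substitution tests. Adriaans claimed that shallow languages of this kind can still be learned in polynomial time. Later algorithms, which allow $k$ tests per category, have an exponent linear in $k$. I prove that, assuming one-way functions, the problem has a polynomial PAC solution if and only if DNF formulas can be PAC-learned in polynomial time. The reductions match the number of tests with the width of the formula. The reduction from grammars to formulas is unconditional, and it lowers the exponent from $k$ to $O(\sqrt{k\log n})$, where $n$ is the size of the problem. For $k$ up to $\log n/\log\log n$ the exponent $k$ is optimal within a factor $O(\log\log n)$, provided that learning with errors is exponentially hard. Exact identification from simple examples and membership queries is unconditionally infeasible already for $k=2$.

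## 1 Introduction

Imagine that you are describing a language with the help of an informant, and that you want a test for adjectives. The frame 'She is ...' accepts 'tired', but also 'a doctor'. The frame 'The ... man left' accepts 'tired', but also 'delivery'. Neither frame isolates the category, although the two together come close. You can try every short frame on every phrase that you hear. Nobody tells you which frames belong together.

The EMILE algorithm of Adriaans, 2001 is designed for *shallow* grammars, in which every rule occurs in a sentence of logarithmic description length. Its analysis assumes *separability*: each category has one characteristic context and one characteristic expression. Section 4.0.7 of that paper states, without proof, that these can be replaced by characteristic *sets* at polynomial cost. This step carries the general thesis that shallow languages are efficiently learnable, since natural languages are not supposed to be strictly separable. A true PAC version of the result is left open there as well.

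Characteristic sets have since become central to distributional learning, under the names *finite context property* and *finite kernel property* (Clark, 2010a; Yoshinaka, 2011; Leiß, 2014; Kanazawa & Yoshinaka, 2017). The algorithms enumerate all sets of $k$ contexts or expressions, so they are polynomial only for fixed $k$. The lattice grammars of Clark, 2010b avoid this enumeration, but come with a bound on the time per update and not on the total cost of learning. With one known context per category we are in the setting of Angluin, 1987. On the negative side, Angluin & Kharitonov, 1995 show that general context-free grammars are cryptographically hard to learn with membership queries. Their grammars are not required to have characteristic sets. As far as I know, it has been open whether the exponent $k$ is necessary and whether it can be improved.

I prove the following:

- Any learner for DNF formulas of width $k$ gives a learner for grammars with $k$ short characteristic contexts per category, with polynomial overhead. Characteristic expressions suffice as well, with quasi-polynomial overhead. The grammar may be ambiguous and the distribution is arbitrary.
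- Conversely, every such formula can be hidden in a shallow, lexically unambiguous grammar that has both kinds of characteristic sets.
- For exact identification, which is the goal of EMILE, the claim about characteristic sets is false.

The first result is the less expected one. A grammar has unbounded recursion and its parse trees are hidden, while a DNF formula is flat. Once the categories can be tested, these differences cost only a polynomial.

## 2 Bundling: A Simple Example

Suppose that we want to predict whether a phrase $uv$ fits the frame '... sleeps' from the frames that fit $u$ and $v$. Membership queries give us a table, of which this is a fragment:

| $u$ | $v$ | $u$ fits '... dog barks' | $v$ fits 'a ... barks' | $uv$ fits '... sleeps' |
|---|---|---|---|---|
| the | cat | yes | yes | yes |
| every | old dog | yes | yes | yes |
| someone in | here | no | no | yes |
| the | quickly | yes | no | no |
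| dog | the | no | no | no |

A rule of the grammar corresponds to a conjunction of columns that is never true in a negative row. But many positive rows are explained by no such conjunction. We may have cut the phrase in the wrong place, or it may fit the frame without being a constituent at all. So the last column need not be a small DNF formula in the others, and a DNF learner promises nothing on this table.

Now draw many positive rows and concatenate them into one long row, a positive *bundle*. Make negative bundles from negative rows in the same way. If one rule explains a noticeable fraction of the positive rows, then almost every positive bundle contains a row that it explains. No negative bundle does. The bundles are therefore labelled by a small DNF formula: the rule applies to the first row, or to the second, and so on.

A DNF learner can thus tell the two kinds of bundle apart. In Section 4 I turn this into a cautious predictor for single rows, and assemble such predictors into a chart parser. The algorithm never finds out what the categories are.

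### 2.1 PAC-learning

**Definition 1.1** *An algorithm* learns *a class of concepts if, for every concept in the class and every distribution $D$, it takes labelled examples from $D$ and outputs, with probability at least $1-\delta$, a Boolean circuit whose error under $D$ is at most $\epsilon$. When $\epsilon$ and $\delta$ are not mentioned, both are $1/10$.*

This is the model of Valiant, 1984. For a language, $D$ is a distribution on nonempty strings of at most $\ell$ words. The learner knows $\ell$ and the set of words, and may ask membership queries about any string.

Let $\mathrm{DNF}(m,k)$, for $k\le m$, be the class of disjunctions of at most $m$ terms over $m$ variables, with at most $k$ literals in each term. A DNF learner has no queries unless I say so.

Time bounds $T(m,k)$ are taken to be time-constructible, nondecreasing in $m$, and at least $m$. Valiant's elimination algorithm learns $\mathrm{DNF}(m,k)$ in time $m^{O(k)}$, so I always assume $T(m,k)\le m^{O(k)}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ never depend on $k$. Cryptographic security is meant against circuits.

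## 3 Complexity bounds

A grammar $G$ is in Chomsky normal form, with start symbol $S$ and a set $\Sigma$ of at least two words. Its size $|G|$ is the number of its rules and symbols. I write $L(A)$ for the set of strings derived from the non-terminal $A$, and $L=L(S)$. A *context* $l\square r$ *accepts* a string $u$ if $lur\in L$. The grammar is *lexically unambiguous* if each word $a$ occurs in exactly one rule $A\to a$.

**Definition 1.2** *A nonempty set $F_A$ of contexts is* characteristic *for $A$ if $L(A)$ is exactly the set of nonempty strings accepted by all members of $F_A$. A nonempty set $K_A\subseteq L(A)$ of expressions is* characteristic *for $A$ if every context that accepts all of $K_A$ accepts all of $L(A)$.*

Adriaans asks instead that $K_A$ be contained in no other category. The choice does not affect the equivalence with DNF: one direction needs only contexts, and the grammars in the other direction meet both requirements.

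**Definition 1.3** *Fix a constant $\kappa\ge4$. A string or context is* short *if it has at most $\kappa\log|G|/\log|\Sigma|$ words. A grammar is* shallow *if each of its rules is used in the derivation of some short sentence.*

There are $|G|^{O(1)}$ short strings and contexts, so a learner can list them. This is the notion of shallowness in the introduction of Adriaans, 2001, made specific by Definition 1.12 there. His Definition 1.7 also requires that a grammar can be constructed efficiently, which is the point under investigation here.

**Definition 1.4** *$\mathrm{SEP}_k$ is the class of shallow, lexically unambiguous grammars in which every non-terminal has a characteristic set of at most $k$ short contexts and a characteristic set of at most $k$ short expressions.*

The learner is given $k$ and a bound $n$ on both $|G|$ and $k$. For a list $F$, let $\|F\|$ be its total length. I now state the central theorems.

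**Theorem 1.1** *Suppose that $\mathrm{DNF}(m,k)$ can be learned in time $T(m,k)$. Then the language of a grammar $G$ can be learned in time $(T(m,k)\log(2/\delta))^{O(1)}$ in each of the following cases.*

*(a) The learner has a list $F$ of contexts that includes a characteristic set of size at most $k$ for every non-terminal. Here $m=(n\ell\|F\|/\epsilon)^{O(1)}$.*

*(b) The learner has such a list $K$ of expressions. Here $m=(n\ell\|K\|/\epsilon)^{O(\log 2\ell)}$.*

The learner is not told which members of the list form characteristic sets.

**Theorem 1.2** *Let $k\ge3$, and suppose that $\mathrm{SEP}_k$ can be learned in time $T(n,k)$ when $\ell=n$. Then $\mathrm{DNF}(m,k)$ can be learned with membership queries in time $T(m^{O(1)},k)^{O(1)}$. The queries can be removed if $T$ is polynomial in $n$ and one-way functions exist. They can be removed for every $T$ if subexponentially secure one-way functions exist.*

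Take for $F$ the list of short contexts in Theorem 1.1(a), and take $k=m$ in Theorem 1.2. This gives:

**Corollary 1.1** *If one-way functions exist, then $\bigcup_k\mathrm{SEP}_k$ can be learned in polynomial time with membership queries if and only if DNF can be learned in polynomial time from examples alone.*

The reductions also give explicit bounds.

**Theorem 1.3** *(a) Put $\nu=n\ell/\epsilon$. For constant $\delta$, the class $\mathrm{SEP}_k$ can be learned in time*

$$\nu^{\,O(\min\{k,\ \sqrt{k\log\nu}\})}.$$

*(b) If learning with errors is exponentially hard (Section 5.4), then learning $\mathrm{SEP}_k$ with $\ell=n$ takes time $n^{\Omega(k/\log\log n)}$ for $3\le k\le\log n/\log\log n$.*

The last theorem concerns the original setting of EMILE and needs no assumption.

**Theorem 1.4** *Fix any distribution on strings, for instance the normalised universal distribution $\mathbf m$. Suppose that a learner receives labelled or positive examples from it, asks membership queries, and with probability at least $2/3$ outputs a grammar weakly equivalent to the target. On $\mathrm{SEP}_2$ it needs $2^{n^{\Omega(1)}}$ examples and queries in total.*

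## 4 A syntactic learning algorithm

Throughout this section we have a learner for $\mathrm{DNF}(m,k)$ that runs in time $T(m,k)$.

### 4.1 Covering all valid conjunctions

The first task is to accept nearly everything that some valid conjunction accepts, while accepting no negative row. This is a form of the *reliable* learning of Kalai, Kanade & Mansour, 2012, who observe that reliable learning of conjunctions would give a DNF learner. I need the converse, which I have not seen elsewhere. Bundles are related to multiple-instance examples (Auer, Long & Srinivasan, 1998) and to the packing of constraints in Daniely & Shalev-Shwartz, 2016. The reweighting is that of Freund & Schapire, 1997.

**Lemma 1** *Let $P$ and $Q$ be lists of at most $t$ points of $\{0,1\}^N$, where $t\ge2$ and $N\ge k$, and let $0<\gamma<1$. Put $T=T(m,k)$ for a suitable $m=(N/\gamma)^{O(1)}$. In time $(Tt\log(2/\delta))^{O(1)}$ one can find a circuit $C$ of size $T^{O(1)}\log^2t$ such that:*

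1. *$C$ is false on all of $Q$.*
2. *With probability at least $1-\delta$, for every term with at most $2k$ literals that is false on all of $Q$, at most $\gamma t$ entries of $P$ satisfy the term and are rejected by $C$.*

Proof. Replace each point by the values of all conjunctions of two literals. This changes $N$ into $4N^2$ and turns a term of $2k$ literals into a term of $k$ literals. From now on $N$ denotes the new dimension. Call a term *valid* if it has at most $k$ literals and is false on all of $Q$.

Choose the bundle size $W$ so that

$$e^{-\gamma W}\,T(WN,k)\le 1/10. \tag{1}$$

Since $T(WN,k)\le(WN)^{O(k)}$, the value $W=\lceil(ckN/\gamma)^2\rceil$ will do for a large enough constant $c$. Put

$$m=WN,\qquad \alpha=\frac1{4W},\qquad R=\left\lceil\frac{16\ln t}{\alpha^2}\right\rceil .$$

Write $E_P$ for the average over the list $P$. Given a distribution $\mu$ on $Q$, a *random bundle* is formed by tossing a fair coin. On heads it consists of $W$ independent uniform entries of $P$ and has label 1. On tails it consists of $W$ independent draws from $\mu$ and has label 0. The number $J$ in the following routine is fixed at the end of the proof.

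```
Routine: Separate
Input:   a nonempty list P, a distribution mu on Q
Output:  a circuit h with E_P h - E_mu h >= alpha, or failure
:begin
repeat J times
   run the DNF learner for T steps on random bundles
   H := its output (the constant 0 if there is none)
   choose i uniformly from 1..W
   draw z_1..z_(i-1) from P and z_(i+1)..z_W from mu
   h(z) := H(z_1,..,z_(i-1), z, z_(i+1),..,z_W)
   if E_P h - E_mu h >= alpha then return h
return failure
:end
```

The two averages are computed exactly from the lists.

**Claim** If a valid term $\tau$ is true on at least a fraction $\gamma$ of $P$, then each repetition succeeds with probability at least $1/(5W)$.

The formula $\Phi=\tau(z_1)\vee\dots\vee\tau(z_W)$ belongs to $\mathrm{DNF}(m,k)$. It disagrees with the label of a random bundle with probability at most $e^{-\gamma W}$. By (1), with probability at least $9/10$ the run of the learner coincides with a run on examples labelled by $\Phi$. So with probability at least $4/5$ the circuit $H$ has error at most $1/10$ with respect to $\Phi$, and hence at most $1/5$ with respect to the labels. In that case

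$$E_{P^W}H-E_{\mu^W}H\ge 1-2/5>1/2 .$$

Let $a_i$ be the mean of $H$ when its first $i$ arguments come from $P$ and the others from $\mu$. For a given $i$ the expectation of $E_Ph-E_\mu h$ is $a_i-a_{i-1}$. For a random $i$ it is therefore at least $1/(2W)=2\alpha$. The quantity never exceeds 1, so it is at least $\alpha$ with probability at least $\alpha$. This proves the claim.

The next routine turns this small advantage into a test that makes no mistakes on $Q$.

```
Routine: Cover
Input:   lists P and Q
Output:  a circuit C
:begin
if Q is empty then return the constant 1
C := the constant 0
while P is not empty do
   give every entry of Q weight 1
   for r = 1 to R do
      mu_r := the normalised weights
      h_r := Separate(P, mu_r); on failure return C
      multiply by (1 + alpha/4) the weight of each z with h_r(z) = 1
   od
   g := (h_1 + .. + h_R)/R
   theta := E_P g - alpha/2
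   C := C or [g >= theta]
   delete from P the entries accepted by C
od
return C
:end
```

Consider a completed pass through the outer loop, and put $\eta=\alpha/4$. Step $r$ multiplies the total weight by $1+\eta E_{\mu_r}h_r$. Hence for every $z$ in $Q$,

$$(1+\eta)^{Rg(z)}\le t\,\exp\Big(\eta\sum_rE_{\mu_r}h_r\Big).$$

Take logarithms, and use $\ln(1+\eta)\ge\eta-\eta^2/2$ and $g(z)\le1$. This gives

$$g(z)\le\frac1R\sum_rE_{\mu_r}h_r+\frac\eta2+\frac{\ln t}{\eta R}\le E_Pg-\alpha+\frac\alpha8+\frac\alpha4<\theta .$$

So $C$ stays false on $Q$, which is property 1.

We also have $\theta\ge0$ and $g\le1$, so $E_Pg\le\theta+\Pr_P[g\ge\theta]$. The pass therefore deletes at least a fraction $\alpha/2$ of $P$. There are at most $1+(2/\alpha)\ln t$ passes, and each adds $O(RT)$ gates to $C$. This gives the size bound.

The number of calls of `Separate` is at most $U=R(1+(2/\alpha)\ln t)$. Take $J=\lceil5W\ln(U/\delta)\rceil$. With probability at least $1-\delta$, no call that satisfies the hypothesis of the claim fails. When the routine stops, either $P$ is then empty or every valid term is true on less than a fraction $\gamma$ of what remains of $P$. The remaining entries are exactly those rejected by $C$. This is property 2, and the time bound follows from the number of repetitions. □

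### 4.2 Learning from testable statements

Rivest & Sloan, 1994 learn a circuit gate by gate from a teacher who labels every gate. Our learner has less. It can test many statements about a string, but it does not know which of them matter, and it may be unable to predict most of them.

**Definition 1.5** *A* test system *is a sequence $p_1,\dots,p_M$ of predicates on a common domain. An initial segment consists of* axioms, *computed by known circuits of size $M^{O(1)}$. The other predicates can be evaluated by an oracle. The system has* complexity $(s,k)$ *if there is a set of at most $s$ implications*

$$p_{i_1}\wedge\dots\wedge p_{i_r}\Rightarrow p_j\qquad(1\le r\le2k,\quad i_1,\dots,i_r<j),$$

*with $p_j$ not an axiom, that has two properties:*

- *Soundness: every implication holds at every point $x$.*
- *Completeness: whenever $p_M(x)$ is true, it follows by these implications from the axioms true at $x$.*

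The implications are hidden from the learner. Completeness is required only for the last predicate.

**Lemma 2** *In a test system of complexity $(s,k)$ with $k\le M$, the predicate $p_M$ can be learned in $(T(m,k)\log(2/\delta))^{O(1)}$ steps and oracle calls, where $m=(Ms/\epsilon)^{O(1)}$. The hypothesis does not use the oracle.*

Proof. Put $\gamma=\epsilon/(2s)$. We construct an estimate $q_j$ of each $p_j$, running `Cover` with failure probability $\delta/(2M)$.

```
Routine: Induce
Input:   a sample of t points
Output:  a circuit for q_M
:begin
for each axiom p_j put q_j := p_j
for each remaining j in increasing order do
   z(x) := (q_1(x),..,q_(j-1)(x)), padded with zeros to length M
   P := the list of z(x) for sample points x with p_j(x) = 1
   Q := the list of z(x) for sample points x with p_j(x) = 0
   C_j := Cover(P, Q)
   q_j(x) := C_j(z(x))
od
:end
```

By property 1, we have $q_j\le p_j$ on the sample for every $j$.

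Take a hidden implication with conclusion $p_j$. If $q_{i_1},\dots,q_{i_r}$ are true at a sample point, then so are $p_{i_1},\dots,p_{i_r}$, and by soundness so is $p_j$. The term $z_{i_1}\wedge\dots\wedge z_{i_r}$ is therefore false on the list $Q$ of stage $j$. By property 2, the estimates violate this implication at no more than $\gamma t$ sample points.

So, with probability at least $1-\delta/2$, the estimates obey all hidden implications at all but $s\gamma t=\epsilon t/2$ sample points. At a point where they do, completeness gives $q_M\ge p_M$, and hence $q_M=p_M$.

The circuit for $q_M$ contains each $C_j$ once. It can be described in $b=T(m,k)^{O(1)}\log^3t$ bits. By Hoeffding's inequality, the probability that some circuit with such a description has true error above $\epsilon$ and sample error at most $\epsilon/2$ is at most $2^{b+1}e^{-\epsilon^2t/2}$. This is below $\delta/2$ for a suitable $t=(T(m,k)\log(2/\delta))^{O(1)}$. □

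### 4.3 Characteristic contexts

The test system is a chart whose cells hold contexts instead of non-terminals. This way of parsing is due to Clark, Eyraud & Habrard, 2010. Adriaans had suggested parsing directly with the substitution matrix.

Proof of Theorem 1.1(a). The domain is the set of nonempty strings $x$ of at most $\ell$ words. The axioms are the statements '$x_j=a$' and '$|x|=j$', for $j\le\ell$ and $a\in\Sigma$. We repeat axioms if necessary to make $M\ge k$. For $0\le i<j\le\ell$ and $f\in F$ we have the predicate

$$[i,j,f]:\qquad j\le|x|\ \text{ and }\ f\text{ accepts }x_{i+1}\cdots x_j .$$

These predicates are ordered by increasing $j-i$. The last predicate is '$x\in L$'. Each predicate costs at most one membership query. The hidden implications are as follows.

- For a rule $A\to a$ and $f\in F_A$: the axiom '$x_j=a$' implies $[j-1,j,f]$.
- For a rule $A\to BC$, a context $f\in F_A$ and $i<h<j$:
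$$\bigwedge_{f'\in F_B}[i,h,f']\ \wedge\bigwedge_{f''\in F_C}[h,j,f'']\ \Rightarrow\ [i,j,f].$$
- The axiom '$|x|=j$' and the predicates $[0,j,f]$ for $f\in F_S$ together imply '$x\in L$'.

The conjunction of the $[i,j,f]$ over $f\in F_A$ says precisely that $x_{i+1}\cdots x_j\in L(A)$. So the implications are sound.

If $x\in L$, induction on a parse tree of $x$ derives $[i,j,f]$ for every node $A$ spanning $x_{i+1}\cdots x_j$ and every $f\in F_A$. The third kind of implication then derives '$x\in L$'. So the implications are complete.

Each implication has at most $2k$ premises, and both $M$ and $s$ are $(n\ell\|F\|)^{O(1)}$. Lemma 2 applies. □

The proof needs less than Definition 1.2. Let $Y_A$ be the set of strings accepted by all of $F_A$. It suffices that $Y_S\subseteq L$, that $a\in Y_A$ for each rule $A\to a$, and that $Y_BY_C\subseteq Y_A$ for each rule $A\to BC$. For grammars in Chomsky normal form, the theorem thus also covers the weak and very weak finite context properties of Kanazawa & Yoshinaka, 2017.

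### 4.4 Characteristic expressions

Expressions let us reason from the top of the tree downwards.

Proof of Theorem 1.1(b). Put $d=\lfloor\log_2\ell\rfloor+1$. A *pattern* is a set of at most $d$ pairs $(I,w)$, where the $I$ are disjoint nonempty intervals of $\{1,\dots,\ell\}$ and each $w$ is in $K$. A pattern is true at $x$ if its intervals lie within $x$, and replacing each interval by its expression turns $x$ into a sentence. This costs at most one membership query. The empty pattern is the statement '$x\in L$'.

The axioms are as before. Patterns are ordered by decreasing value of $\sum_I(2|I|-1)$, so the empty pattern comes last. In the following implications $\pi$ is any pattern for which all the displayed unions are patterns.

- For $w\in K_S$: the axiom '$|x|=j$' implies $\{(\{1,\dots,j\},w)\}$.
- For a rule $A\to BC$, expressions $w'\in K_B$ and $w''\in K_C$, and an interval $I$ cut into a left part $I'$ and a right part $I''$:
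$$\bigwedge_{w\in K_A}\pi\cup\{(I,w)\}\ \Rightarrow\ \pi\cup\{(I',w'),(I'',w'')\}.$$
- For a rule $A\to a$: the axiom '$x_i=a$' and the patterns $\pi\cup\{(\{i\},w)\}$ for $w\in K_A$ together imply $\pi$.

In the last two cases the sum $\sum_I(2|I|-1)$ drops by one, so premises precede conclusions. In these cases the premises say that a certain context accepts all of $K_A$. It then accepts $w'w''$, respectively $a$, since these lie in $L(A)$. The first case is sound because $K_S\subseteq L$.

Now let $x\in L$. Expand a parse tree of $x$ depth first, always finishing the child with the shorter yield before the other. A non-terminal is left waiting only when we pass to a child of at most half the length. So no sentential form has more than $d$ non-terminals.

Suppose that the current form has non-terminals $A_1,\dots,A_r$ over the intervals $I_1,\dots,I_r$. By induction on the derivation, all patterns $\{(I_1,w_1),\dots,(I_r,w_r)\}$ with $w_i\in K_{A_i}$ can be derived. The derivation ends with the empty pattern, which proves completeness.

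There are at most $(\ell^2|K|+1)^d$ patterns. Apart from those of the first kind, an implication is determined by its conclusion, a rule and a position. Each has at most $k+1\le2k$ premises. Lemma 2 applies. □

### 4.5 The exponent can be smaller than k

Proof of Theorem 1.3(a). I use the polynomial threshold method of Klivans & Servedio, 2004. A conjunction of $k$ literals is a polynomial of degree $k$. For $0<\eta\le1/3$ it is also approximated within $\eta$, at every point of the cube, by a real polynomial of degree $O(\sqrt{k\log(1/\eta)})$ (Buhrman *et al.*, 1999).

Take $\eta=1/(3m)$ and add up the approximations of the terms of a formula. The sum is at most $1/3$ where the formula is false, and at least $2/3$ where it is true. So the formula is a linear threshold function of the monomials of degree at most $\Delta=O(\min\{k,\sqrt{k\log m}\})$. Linear programming learns it in time $m^{O(\Delta)}$. Now apply Theorem 1.1(a) to the list of short contexts. □

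In the same way Theorem 1.1(b) gives time $\exp(O(\sqrt k\log^3\nu))$ when only short characteristic expressions exist.

## 5 Weakening separability has a price

### 5.1 A shallow grammar for every formula

The difficulty is to give every category characteristic sets without revealing the formula. I do this by making the tests for all *possible* terms available, whether or not they occur in the formula.

**Lemma 3** *Let $2\le k\le m$. There are distinct strings $x_z$ of $m+3$ words, one for each $z\in\{0,1\}^m$, and a language $L_0$ containing none of them, with the following property. For every $\varphi\in\mathrm{DNF}(m,k)$ the language*

$$L_\varphi=L_0\cup\{x_z:\varphi(z)=1\}$$

*is regular and has a grammar in $\mathrm{SEP}_k$ of size $m^{O(1)}$. The map $z\mapsto x_z$, its inverse and membership in $L_0$ are computable in polynomial time.*

Proof. Let $\Lambda$ be the set of $2m$ literals. The *code* of $z$ is the string of the $m$ literals true at $z$, in the order of the variables. Write each term as a tuple $\tau=(\lambda_1,\dots,\lambda_k)$, repeating literals if necessary. An identically true formula is written $z_1\vee\neg z_1$. Let $\Lambda_\tau$ be $\Lambda$ without the negations of $\lambda_1,\dots,\lambda_k$. Then $z$ satisfies $\tau$ if and only if its code is in $\Lambda_\tau^*$.

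*Tags.* A tag is either $0$ or a pair $(b,\lambda)$ with $1\le b\le k$ and $\lambda\in\Lambda$. Two tags *clash* if they are $(b,\lambda)$ and $(b,\lambda')$ with $\lambda\ne\lambda'$. A string in $\Lambda^*$ *respects* $(b,\lambda)$ if it does not contain the negation of $\lambda$. Every string respects $0$.

Put $\tau_b=(b,\lambda_b)$ and $\mathrm{Tags}(\tau)=\{0,\tau_1,\dots,\tau_k\}$. A tag lies in $\mathrm{Tags}(\tau)$ exactly when it clashes with none of $\tau_1,\dots,\tau_k$. A string lies in $\Lambda_\tau^*$ exactly when it respects all of them.

For tags $p,q$ define $R_{pq}\subseteq\Lambda^*$ as follows.

- $R_{00}$ consists of the strings that are not codes.
- If $p$ and $q$ clash, $R_{pq}$ is empty.
- In all other cases $R_{pq}$ consists of the strings that respect both $p$ and $q$.

Each $R_{pq}$ has a deterministic automaton with at most $m+2$ states, which I call the *track* $(p,q)$. The tracks are disjoint and do not depend on $\varphi$.

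*States.* The states are those of the tracks, together with one state $X_\tau$ for each term of $\varphi$. The only transitions of $X_\tau$ are loops on the letters of $\Lambda_\tau$. The words are the literals, a symbol $\#$, and the following *openers* and *closers*.

- Each tag $p$ has an opener $o_p$. It opens the initial state of every track $(p,q)$, and every $X_\tau$ with $p\in\mathrm{Tags}(\tau)$.
- Each tag $q$ has a closer $e_q$. It closes the accepting states of every track $(p,q)$, and every $X_\tau$ with $q\in\mathrm{Tags}(\tau)$.
- Each track state $X$ has a *private* opener $o_X$ and two private closers $e_X,e'_X$, which open or close only $X$.

*Rules.* The non-terminals are $S$, the states, and one symbol $U_a$ for each word $a$. The rules are

$$\begin{array}{ll}
U_a\to a,\quad S\to U_aU_a&\text{for each word }a,\\
X\to U_oU_\#&\text{if }o\text{ opens }X,\\
Y\to XU_\lambda&\text{for each transition from }X\text{ to }Y\text{ on }\lambda,\\
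S\to XU_e&\text{if }e\text{ closes }X.
\end{array}$$

The grammar is lexically unambiguous and has size $m^{O(1)}$. Every state has an opener and a closer, so every rule is used in a sentence of at most four words. Since $|G|\ge|\Sigma|$, such sentences are short.

*The language.* The sentences are the squares $aa$, and the strings $o\#ve$ in which $v$ labels a path from a state opened by $o$ to a state closed by $e$. For tags $p,q$ that are not both $0$ we have

$$o_p\#ve_q\in L\iff v\in R_{pq}. \tag{2}$$

Indeed, the path either lies in the track $(p,q)$ or stays at some $X_\tau$. In the second case $p,q\in\mathrm{Tags}(\tau)$ and $v\in\Lambda_\tau^*$, so $v\in R_{pq}$ anyway.

Sentences that contain a private word do not depend on $\varphi$ either. Finally, $o_0\#ve_0$ is a sentence if and only if $v$ is not a code, or is the code of a point that satisfies $\varphi$. So the language has the stated form, with $x_z=o_0\#\,\mathrm{code}(z)\,e_0$.

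*Characteristic sets.* They are given by the following table.

| non-terminal | contexts | expressions |
|---|---|---|
| $S$ | $\square$ | $\#\#$ |
| $U_a$ | $a\square$ if $a$ is a closer, $\square a$ otherwise | $a$ |
| track state $X$ | $\square e_X$ and $\square e'_X$ | $o_X\#$ |
| $X_\tau$ | $\square e_{\tau_1},\dots,\square e_{\tau_k}$ | $o_{\tau_1}\#,\dots,o_{\tau_k}\#$ |

The first row holds because only $\square$ accepts $\#\#$. The second holds because only squares begin with a closer or end with another kind of word.

In the third row, the two contexts accept $L(X)\cup\{e_X\}$ and $L(X)\cup\{e'_X\}$, whose intersection is $L(X)$. A context that accepts $o_X\#$ has the form $\square ve$, where $v$ leads from $X$ to a state closed by $e$. It therefore accepts all of $L(X)$.

For the last row, note that

$$L(X_\tau)=\{o_p\#v:\ p\in\mathrm{Tags}(\tau),\ v\in\Lambda_\tau^*\}.$$

Each of the $k$ contexts accepts this set. Conversely, let $u$ be accepted by all of them. They use $k\ge2$ different closers, so $u$ is not a single word, and hence $u=o\#v$. The opener $o$ is not private, because a track has at most one closer that is not private. So $o=o_p$ for a tag $p$. By (2), $p$ clashes with no $\tau_b$ and $v$ respects every $\tau_b$. Thus $u\in L(X_\tau)$.

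A context that accepts all $k$ expressions has the form $\square ve$. The closer $e$ is not private, because a track has only one opener that is not private. So $e=e_q$ for a tag $q$. By (2), $q\in\mathrm{Tags}(\tau)$ and $v\in\Lambda_\tau^*$. The context therefore accepts all of $L(X_\tau)$. □

These grammars also meet the requirement of Adriaans. No set of expressions in the table is contained in another category, since $o_X$ opens only $X$, and only $X_\tau$ is opened by all of $o_{\tau_1},\dots,o_{\tau_k}$.

### 5.2 Exact identification fails with two tests

Proof of Theorem 1.4. Apply Lemma 3 with $k=2$. Let $L_*$ be the language of the formula $z_1\vee\neg z_1$. For $z\in\{0,1\}^m$ let $L_z$ be the language of the disjunction of the $m$ literals that are false at $z$. Then $L_z=L_*\setminus\{x_z\}$. Give the learner the same bound $n=m^{O(1)}$ for all these targets, and suppose that it uses at most $t$ examples and queries.

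The runs on $L_*$ and on $L_z$ can be coupled so that they agree until $x_z$ is drawn or queried. For positive examples, draw from the distribution conditioned on $L_*$, and let the second run draw afresh from $L_z$ only if $x_z$ appears.

The run on $L_*$ meets at most $t$ strings. So for some $z$ it meets $x_z$ with probability at most $t/2^m$. On the target $L_z$ the learner then outputs a grammar for $L_*$ with probability at least $2/3-t/2^m$. This probability is at most $1/3$, and hence $t\ge2^m/3$. □

It would not help to give the learner all sentences of at most $m+2$ words. They illustrate every rule, but they are the same for all these targets.

### 5.3 Membership queries do not remove the difficulty

Proof of Theorem 1.2. Translate each example $z$ of $\varphi$ into $x_z$, and run the grammar learner on $L_\varphi$. A query of the form $x_z$ is answered by a query to $\varphi$. Any other query is answered by deciding membership in $L_0$. The resulting circuit, composed with $z\mapsto x_z$, is a hypothesis for $\varphi$ with the same error. This proves the first statement.

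The queries are removed by the method of Angluin & Kharitonov, 1995. I repeat it to show that it preserves the width. One-way functions give a signature scheme with deterministic, stateless signing in which no new message can be signed under a chosen message attack (Rompel, 1990; Goldreich, 2004). The construction preserves subexponential security.

Generate keys with a security parameter polynomial in $m$. Let $V$ be the verification circuit for messages of $m$ bits, with gates of fan-in at most two. Extend each point $z$ to a point $\hat z$ by appending its signature and the values of all gates of $V$. On such extended inputs define

$$\hat\varphi=\varphi\ \vee\ (\text{some gate has the wrong value})\ \vee\ (\text{the output gate is }0).$$

A wrong gate is expressed by at most four terms of at most three literals. So $\hat\varphi\in\mathrm{DNF}(m^{O(1)},k)$, and $\hat\varphi(\hat z)=\varphi(z)$.

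Run the query learner on the extended examples. Answer a query with 1 if it has a wrong gate or a rejecting output. Otherwise the query contains a correctly signed message $z$. If $z$ has occurred as an example, answer with its label. If it has not, stop, since the learner has forged a signature. All answers given are correct. Composing the final circuit with $z\mapsto\hat z$ gives a hypothesis for $\varphi$ with the same error.

Fixing the examples by averaging turns this simulation into a forging circuit of size $T(m^{O(1)},k)^{O(1)}$. If this is polynomial, ordinary security makes a forgery negligible. In general, Theorem 1.3(a) lets us assume that it is at most $2^{O(m\log m)}$, and subexponential security suffices with a large enough polynomial security parameter. The small loss of confidence is repaired by repeating the run and testing the hypotheses. The small loss of accuracy that this may cause is repaired by boosting. □

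### 5.4 A lower bound from lattices

In *learning with errors* (Regev, 2009) a secret $s\in\mathbb Z_q^d$ is chosen uniformly. One sees pairs $(a,\langle a,s\rangle+e \bmod q)$, with independent uniform $a$ and independent noise $e$.

By *exponential hardness* I mean the following. There are a polynomially bounded modulus $q(d)>8$, an efficiently samplable noise distribution with $|e|\le q/8$, and a constant $c>0$, such that for large $d$ no circuit of size $2^{cd}$ distinguishes a sequence of these pairs from uniform pairs with advantage $2^{-cd}$. The usual candidate has truncated Gaussian noise. The assumption implies that subexponentially secure one-way functions exist.

The idea that a learner would learn to decrypt is due to Kearns & Valiant, 1994. Similar trades between dimension and sparsity or size appear in Gupte, Vafa & Vaikuntanathan, 2022 and in Tiegel, 2024.

Proof of Theorem 1.3(b). Let $3\le k\le\log m/\log\log m$. Put $r=\lfloor\log m/\log\log m\rfloor$ and $d=(k-1)r$. Encrypt a uniform bit $\beta$ as $(a,y)$, where

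$$y=\langle a,s\rangle+e+\beta\lfloor q/2\rfloor \bmod q .$$

Cut $a$ and $s$ into $k-1$ blocks $a_j,s_j\in\mathbb Z_q^r$, and cut $[0,q)$ into $8k$ equal cells. For every block $j$, every $\sigma\in\mathbb Z_q^r$ and every cell, introduce a Boolean variable saying that $\langle a_j,\sigma\rangle \bmod q$ lies in that cell. For every cell, also introduce a variable saying that $y$ lies in it. These variables can be computed from $(a,y)$ without knowing $s$. Since $d\le\log^2m$, we have $q^r=m^{O(1)}$, so there are $m^{O(1)}$ variables.

The cells of the $k$ numbers $y,\langle a_1,s_1\rangle,\dots,\langle a_{k-1},s_{k-1}\rangle$ determine $y-\langle a,s\rangle$ modulo $q$ to within $q/16$. As $q/16+q/8+1/2<q/4$, they determine $\beta$. So $\beta$ is given by a formula with at most $(8k)^k=m^{O(1)}$ terms of $k$ literals.

A DNF learner trained on encryptions predicts a fresh $\beta$ with probability at least $4/5$. If the underlying pairs are uniform, any prediction is right with probability $1/2$. The learner thus gives a distinguisher, and must take time $2^{\Omega(d)}=m^{\Omega(k/\log\log m)}$.

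Theorem 1.2 transfers the bound to $\mathrm{SEP}_k$ with $n=m^{O(1)}$. Passing from $m$ to $n$ shrinks the range of $k$ by a constant factor. Since $\mathrm{SEP}_k$ grows with $k$, this affects only the constant in the exponent. □

Other evidence about DNF transfers in the same way, given one-way functions. By Daniely & Vardi, 2021, their assumption on local pseudorandom generators excludes a polynomial learner for $\bigcup_k\mathrm{SEP}_k$. For constant $k$, learners with exponent $o(k)$ would learn every function of $k$ out of $m$ variables in time $m^{o(k)}$. The best bound I know for that problem, even under the uniform distribution, is about $m^{0.6k}$ (G. Valiant, 2015).

### 5.5 Limits of these results

- The hypothesis of Theorem 1.1 is a circuit that recognises sentences of bounded length. It is not a context-free grammar.
- The polynomial overhead has a high degree. The algorithm locates the difficulty of the problem and is not meant for implementation.
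- For $k$ much larger than $\log n$ I have no matching lower bound. By Theorem 1.2, and under its assumption, a smaller order of growth for the exponent would carry over to DNF formulas of width $k$.
- The conditional lower bounds use distributions that depend on secret keys. They do not exclude *approximate* learning under $\mathbf m$ alone. Theorem 1.4 excludes exact learning there.

## 6 Conclusion

Shallowness ensures that every construction can be met in a short sentence. It does not ensure that the learner can recognise the construction when it occurs. When categories are defined by several tests, the remaining task is equivalent, up to polynomial overhead and a cryptographic assumption, to learning DNF. An explanation of efficient language acquisition along the lines of EMILE therefore needs a further bias, for instance that very few tests suffice for each category. This gives a precise role to the conjecture of Adriaans that natural languages are only mildly non-separable.

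Several questions remain:

- Can the overhead for characteristic expressions in Theorem 1.1(b) be made polynomial?
- The grammars of Lemma 3 are structurally ambiguous. For finite automata this is unavoidable, since unambiguous automata can be learned with queries (Beimel *et al.*, 2000). Can the unambiguous grammars in $\bigcup_k\mathrm{SEP}_k$ be learned in polynomial time?
- How many tests do the categories of a natural language need?
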